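# Locating a minimax circle over a range of radii: a quadratic example and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the minimax circle of $n$ planar points depends on its prescribed radius. Even with equal weights, the radii that meet a given tolerance can form $\Omega(n^2)$ separate intervals, which is tight, and the optimal center can jump $\Omega(n^2)$ times. Testing a whole interval of radii, or finding a radius common to several point sets, takes $O(n^2\log n)$ time. For algorithms based on algebraic sign tests, the exponent 2 is optimal under the moderate-dimension Orthogonal Vectors hypothesis. The examples are far from round and have exponential spread.

## 1 Introduction

This paper concerns the location of a circle whose largest distance to a set of fixed points is as small as possible. Brimberg, Juel and Schöbel [4] treat a given radius (Model 1) and a free radius (Model 2). Three questions lie between these models:

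Question 1: How does the solution of Model 1 change as the radius increases?

Question 2: Can a given tolerance be met for every radius in a given interval?

Question 3: Can several point sets meet a given tolerance with the same radius, each using its own center?

The first question comes from [4], where Model 1 is viewed as a bridge from the location of a point to the location of a line. It is shown there that, with equal weights, the optimal center stays still until the radius reaches a threshold $r_m$. The second question is the sensitivity analysis of Model 1 with respect to its nominal radius. The third arises when several parts are cut with one tool setting, or when several ring-shaped facilities must have the same size.

One might expect these questions to be no harder than the two models. With equal weights, Model 1 is solved in $O(n\log n)$ time by de Berg et al. [3] and Duncan et al. [8]. Model 2 is solved in $O(n^{3/2+\delta})$ expected time, for any $\delta>0$, by Agarwal and Sharir [1].

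Our main result is a construction showing otherwise. Using only points on a circle and one of its diameters, we make the radii that meet a tolerance reproduce, on a logarithmic scale, the sum of any two well-spaced sets of integers (Property 4). This has two consequences.

* The radii that meet the tolerance can form $\Omega(n^2)$ intervals, and the optimal center can jump $\Omega(n^2)$ times just beyond $r_m$ (Property 5). These bounds are unconditional. The first is tight, and the second is tight up to a factor $\log^* n$.
* The Orthogonal Vectors problem reduces to Questions 2 and 3. Under the moderate-dimension Orthogonal Vectors hypothesis, no sign-test algorithm answers either question in $O(n^{2-\delta})$ time, while $O(n^2\log n)$ time suffices. With just two point sets, Question 3 is as hard as 4SUM under randomized reductions (Corollary 1).

In our instances the covering annulus has a very small inner radius, and the ratio of the largest to the smallest distance is exponential in $n$. We claim no lower bound for slightly out-of-round parts or for short integer coordinates.

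The closest earlier work concerns local minima of Model 2. García-López et al. [12] characterize them, and their number can be quadratic; see Devillers and Ramos [7]. This does not answer Question 1, because a locally optimal circle may be beaten by another circle of the same radius. We know of no earlier superlinear lower bound on the number of intervals or jumps. Our upper bounds are routine applications of the overlay of Voronoi diagrams. Ebara et al. [9] used this overlay for roundness, and Ohsawa [14] used these diagrams for the related trade-off between the maximin and minimax criteria.

Several hardness hypotheses were refuted in 2026, including the 3SUM hypothesis [2] and the fixed-width Strong Exponential Time Hypothesis (see [13]). We use neither, and we state our reductions unconditionally. The Orthogonal Vectors hypothesis used here [11] allows any polynomial dependence on the dimension. By Williams [18], it holds unless CNF formulas of unrestricted width can be decided exponentially faster than by exhaustive search. Kundu et al. [13] list the unrestricted-width hypothesis among those that the refutations leave open.

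## 2 Notation

The fixed points are $A_1,\dots,A_n$, with positive weights $w_1,\dots,w_n$. All weights equal 1 except in Section 3.2. The Euclidean distance is $d$, and $|X|$ is the distance of $X=(x,y)$ from the origin.

For a circle with center $X$ and radius $r\ge0$, let
$$g(X,r)=\max_j w_j\,|d(X,A_j)-r|,\qquad g^*(r)=\min_X g(X,r).$$
Thus $g^*(r)$ is the optimal value of Model 1. Given a tolerance $\varepsilon$, a radius $r$ is *admissible* if $g^*(r)\le\varepsilon$.

Let $N(X)$ and $F(X)$ be the distances from $X$ to the nearest and the farthest fixed point. In the unweighted case,
$$g(X,r)=\max\{F(X)-r,\ r-N(X)\}.$$

For sets of numbers, $D+E=\{a+b: a\in D,\ b\in E\}$.

A *sign-test algorithm* is a word-RAM program that accesses its real input only through signs of polynomials evaluated at input numbers. The polynomials come from a fixed finite list and have integer coefficients. Orientation tests and in-circle tests are examples. By quantifier elimination, such an algorithm can also compare fixed algebraic expressions in a bounded number of inputs.

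## 3 Finding all admissible radii

We first record the upper bounds against which the examples will be measured.

### 3.1 Unweighted case

**Property 1**
For any tolerance, the admissible radii form $O(n^2)$ intervals, which a sign-test algorithm finds in $O(n^2\log n)$ time. Moreover, optimal centers $X^*(r)$, $r\ge 0$, can be chosen with $O(n^2\log^*n)$ discontinuities.

Proof:
Overlay the nearest and farthest Voronoi diagrams, and take the vertical decomposition. In $O(n^2\log n)$ time this gives $O(n^2)$ closed cells, each with a bounded number of sides. On a cell $\Delta$ there is a fixed nearest point $A_i$ and a fixed farthest point $A_j$. Hence $g^*=\min_\Delta g_\Delta$, where
$$g_\Delta(r)=\min_{X\in\Delta}\max\{d(X,A_j)-r,\ r-d(X,A_i)\}.$$
Each $g_\Delta$ is continuous and semialgebraic of bounded complexity, so $\{r:g_\Delta(r)\le\varepsilon\}$ consists of $O(1)$ intervals. Sorting all their endpoints gives the union.

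The lower envelope of $m$ such functions has $O(m\log^*m)$ pieces [17]. On a piece belonging to $g_\Delta$, choose the lexicographically smallest minimizer in $\Delta$. This choice is semialgebraic of bounded complexity, and so has $O(1)$ discontinuities. $\diamond$

### 3.2 Weighted case

**Property 1 (first part, generalized to weighted case)**
For arbitrary positive weights, the admissible radii form $O(n^2)$ intervals, which can be found in $O(n^2\log n)$ time.

Proof:
The inequality $g(X,r)\le\varepsilon$ is equivalent to
$$\max_j\{d(X,A_j)-\varepsilon/w_j\}\le r\le\min_j\{d(X,A_j)+\varepsilon/w_j\}.$$
The two sides define additively weighted farthest and nearest Voronoi diagrams. Each has $O(n)$ straight or hyperbolic edges and can be constructed in $O(n\log n)$ time [16, 10]. The decomposed overlay again has $O(n^2)$ cells of bounded complexity, each contributing $O(1)$ intervals. $\diamond$

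## 4 Prescribing the admissible radii

### 4.1 Points on a circle and a diameter

Let $0<\gamma\le10^{-3}$, and let $c=2^{-K}\le\gamma^2$ with $K$ an integer. Let $U$ and $V$ be finite, possibly empty, subsets of $[\sqrt c,\gamma]$ such that

(a) two distinct elements of $U$, or of $V$, differ by a factor of at least 10;

(b) $u/v\le\gamma/20$ for all $u\in U$ and $v\in V$.

With these numbers we associate open intervals, called *gaps*:
$$I_u=\big((1-\gamma)u,\ (9+\gamma)u\big),\qquad J_v=(v,\ 4v).$$
The $I_u$ are pairwise disjoint, as are the $J_v$. All lie in $(c/2,1/4)$.

Start from $T=\{0\}\cup\{2^{-i}:0\le i\le K+1\}$. Obtain $P$ from $T$ by deleting the elements in the gaps $I_u$ and adding the endpoints of these gaps. Obtain $S$ in the same way, using the gaps $J_v$. Two consecutive positive elements of $P$, or of $S$, either bound a gap or have ratio at most 2.

The fixed points are
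$$(0,p),\quad p\in P,\qquad\text{and}\qquad e(s)=\Big(\frac{1-s^2}{1+s^2},\ \frac{2s}{1+s^2}\Big),\quad s\in S,$$
together with their reflections in one or both coordinate axes. They lie on the unit circle and its vertical diameter. By (a), there are $O(K)$ of them. The tolerance is
$$\varepsilon=(1-c)/2 .$$

The idea is that a center can have $F-N\le 1-c$ only if its height lies in a gap $I_u$ and its direction lies in a gap $J_v$. The two gaps then determine its distance from the origin, which is about $u/v$.

By symmetry it suffices to consider centers in the first quadrant. If $y>0$, write
$$X=t\,(1-\sigma^2,\ 2\sigma),\qquad t>0,\quad 0<\sigma\le1,$$
so that $|X|=t(1+\sigma^2)$. Define
$$\alpha=\min_{p\in P}\Big|1-\frac py\Big|,\qquad \beta=\min_{s\in S}\Big|1-\frac s\sigma\Big|\,\frac{1+\sigma s}{1+s^2}.$$
Both are at most 1, since $P$ and $S$ contain 0. Put
$$\nu=\sqrt{x^2+\alpha^2y^2},\qquad h=\sqrt{|X|^2-\beta^2y^2}.$$
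Then
$$\nu,h\in[\,t(1-\sigma^2),\ t(1+\sigma^2)\,],\qquad \nu^2-h^2=(\alpha^2+\beta^2-1)\,y^2. \tag{1}$$

The number $\nu$ is the distance to the nearest fixed point on the diameter. Points on the circle are at distance at least $1-|X|$. Therefore
$$N(X)\le\nu,\quad\text{with equality if } |X|\le1/2. \tag{2}$$

A farthest fixed point has the form $-e(s)$, where $s$ maximizes $X\cdot e(s)$. A direct calculation gives
$$|\det(X,e(s))|=y\,\Big|1-\frac s\sigma\Big|\,\frac{1+\sigma s}{1+s^2}.$$
Since $X\cdot e(s)\ge0$, the largest scalar product is $h$. It follows that $F(X)^2=(1+h)^2+\beta^2y^2$, and hence
$$1+h\le F(X)\le1+h+y^2/2. \tag{3}$$

Thus the sign of $\alpha^2+\beta^2-1$ is decisive. The gaps are chosen so that, at their midpoints, $\alpha$ is slightly above $4/5$ and $\beta$ is about $3/5$.

**Property 2**
If $g(X,\varepsilon+\rho)\le\varepsilon$, then $\rho>0$, and there are $u\in U$ and $v\in V$ such that $|y|\in I_u$ and $|\ln(\rho v/u)|\le4\gamma$.

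Proof:
Assume $x,y\ge0$. The hypothesis says that
$$N(X)\ge\rho,\qquad F(X)\le\rho+1-c. \tag{4}$$

(i) *The center satisfies $|X|<1$ and $y\ge c$.*
The set $S$ contains $0,\frac14,\frac12,1$, and the angles between the corresponding consecutive directions are below $2\pi/9$. If $|X|\ge1$, choose a fixed point $e$ on the circle within angle $\pi/9$ of $X$. Since $-e$ is also a fixed point,
$$F(X)-N(X)\ge\big(|X|+\cos(\pi/9)\big)-\big(|X|-1+\pi/9\big)>1,$$
contrary to (4). Next, the fixed points $(-1,0)$ and $(0,0)$ give
$$F(X)-N(X)\ge(1+x)-(x+y)=1-y,$$
so $y\ge c$. Consequently both $y$ and $\sigma=y/(|X|+x)$ lie in $[c/2,1]$.

(ii) *Both $y$ and $\sigma$ lie in gaps.*
From (2), (3) and (4),
$$0<h+c\le\rho\le\nu. \tag{5}$$
By (1), this forces $\alpha^2+\beta^2>1$.

For $0<a\le z\le b$ we have $\min\{1-a/z,\ b/z-1\}\le(b-a)/(b+a)$. We also have $(1+\sigma s)/(1+s^2)\le1+\sigma^2/4$. These two facts give the following bounds.

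* If $y$ is in no $I_u$, then $\alpha\le1/3$. Otherwise $\alpha\le(4+\gamma)/5<0.81$.
* If $\sigma$ is in no $J_v$, then $\beta\le5/12$. Otherwise $\sigma<4\gamma$ and $\beta\le\frac35(1+4\gamma^2)<0.61$.

Both $(1/3)^2+0.61^2$ and $0.81^2+(5/12)^2$ are below 1. Hence $y\in I_u$ and $\sigma\in J_v$ for some $u$ and $v$.

(iii) *Both lie near the midpoints of their gaps.*
We have
$$\alpha^2>1-\tfrac9{25}(1+4\gamma^2)^2\ge\tfrac{16}{25}-3\gamma^2>\Big(\frac{4-\gamma}5\Big)^2.$$
Applying this to the two endpoints of $I_u$ yields
$$\frac{1-\gamma}{1+\gamma}<\frac y{5u}<\frac{9+\gamma}{9-\gamma}.$$
Similarly,
$$25\beta^2>9-8\gamma-\gamma^2\ge(3-2\gamma)^2(1+4\gamma^2)^2.$$
Thus $|1-s/\sigma|>(3-2\gamma)/5$ for every $s\in S$. Taking $s=v$ and $s=4v$ yields
$$\frac1{1+\gamma}<\frac{2\sigma}{5v}<\frac1{1-\gamma/4}.$$
Since $t=y/(2\sigma)$, we obtain $|\ln(tv/u)|\le3.01\gamma$. By (1) and (5), $\rho/t$ differs from 1 by at most $\sigma^2<0.016\gamma$. The result follows. $\diamond$

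The converse holds with a smaller constant.

**Property 3**
If $u\in U$, $v\in V$ and $|\ln(\rho v/u)|\le\gamma/25$, then the radius $\varepsilon+\rho$ is admissible.

Proof:
Consider the centers given by
$$\sigma=5v/2,\qquad t=(1+\eta)u/v,\qquad |\eta|\le\gamma/18 .$$
Here $y=5(1+\eta)u\in I_u$, and
$$\alpha=\frac{4+\gamma-5|\eta|}{5(1+\eta)}\ge\frac45+\frac{\gamma-9|\eta|}{5(1+|\eta|)}\ge\frac45+\frac\gamma{11}.$$
The quantity $|\det(X,e(s))|$ grows as $s$ moves away from $\sigma$ within $[0,1]$. Hence the minimum defining $\beta$ is attained at $s=v$ or $s=4v$, and $\beta\ge\frac35(1-16\gamma^2)$. It follows that
$$\alpha^2+\beta^2-1\ge\tfrac8{55}\gamma-12\gamma^2\ge\gamma/8 .$$
By (b), $|X|\le\gamma/16$. Therefore (1) gives
$$\nu-h\ge\frac{\gamma y^2/8}{2|X|}\ge y^2.$$
From (2), (3) and $u\ge\sqrt c$ we obtain
$$F(X)-N(X)\le1-y^2/2\le1-c .$$
So $\varepsilon+N(X)$ is admissible for each of these centers.

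Now $N(X)$ depends continuously on $\eta$, and $N(X)/t$ differs from 1 by at most $\sigma^2\le\gamma/160$. Thus $N(X)v/u$ takes every value between
$$(1-\gamma/18)(1+\gamma/160)\quad\text{and}\quad(1+\gamma/18)(1-\gamma/160).$$
This range contains $[\exp(-\gamma/25),\exp(\gamma/25)]$. $\diamond$

### 4.2 Sums of integer sets

On a logarithmic scale, the quotients $u/v$ become sums. Let $L\ge1$ be an integer and let $M\ge2^{17}$ be a power of two. Call a set of integers *spaced* if it lies in $[0,LM]$ and its distinct elements differ by at least $M$. Put
$$\gamma=\frac{128}M,\qquad \rho_0=\frac{\gamma}{64}\,16^{-2L},\qquad v_*=\frac\gamma2,\qquad u_*=\rho_0v_*,\qquad c=\frac{u_*^2}4 .$$
All five numbers are powers of two. As before $\varepsilon=(1-c)/2$, and for real $z$ we define
$$r(z)=\varepsilon+\rho_0\,16^{z/M}.$$
The tolerance and the increasing function $r$ depend only on $L$ and $M$.

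Given spaced sets $D$ and $E$, choose numbers $u_a$ for $a\in D$ and $v_b$ for $b\in E$ such that
$$\Big|\ln\frac{u_a}{u_*16^{a/M}}\Big|\le\frac1M,\qquad \Big|\ln\frac{v_b}{v_*16^{-b/M}}\Big|\le\frac1M .$$
We take them to be floating-point numbers, that is, numbers $i\,2^j$ where $i$ and $j$ are integers of $O(\log(LM))$ bits. Each can be computed in time polynomial in $\log(LM)$.

The sets $U=\{u_a\}$ and $V=\{v_b\}$ lie in $[\sqrt c,\gamma]$. They satisfy (a) because $16\exp(-2/M)>10$. They satisfy (b) because $u_a/v_b\le(\gamma/64)\exp(2/M)$. Let $\Sigma(D,E)$ be the resulting set of fixed points.

**Property 4**
For spaced sets $D$ and $E$, the set $\Sigma(D,E)$ has $O(L+\log M)$ points, and:

(i) if $z$ is within distance 1 of $D+E$, then $r(z)$ is admissible;

(ii) if $g(X,r)\le\varepsilon$, then $r=r(z)$ for some $z$, and there are $a\in D$ and $b\in E$ with $|z-a-b|<200$ and $|y|\in I_{u_a}$.

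Proof:
The size bound follows from $K=O(L+\log M)$. For $\rho=\rho_016^{z/M}$ we have
$$\big|M\ln(\rho v_b/u_a)-(z-a-b)\ln16\big|\le2 .$$
Since $\ln16+2<128/25$, Property 3 gives (i). Since $(4\cdot128+2)/\ln16<200$, Property 2 gives (ii). $\diamond$

### 4.3 A quadratic example

From now on $G=512$. Let $k\ge256$ be a power of two, put $M=Gk$, and define
$$D^0=\{iM:0\le i<k\},\qquad E^0=\{j(M+G):0\le j<k\}. \tag{6}$$
Both sets lie in $[0,kM)$ and are spaced for $L=k$. Since $Gj<M$, the $k^2$ sums
$$z_{ij}=(i+j)M+Gj$$
are distinct multiples of $G$.

The minimax point of $\Sigma(D^0,E^0)$ is the origin, with nearest distance 0 and farthest distance 1. By Property 1 of [4], the origin is the optimal center for all $r\le r_m=1/2$. Immediately beyond this threshold, the behavior is as follows.

**Property 5**
The unweighted set $\Sigma(D^0,E^0)$ has $n=O(k)$ points, and its admissible radii form at least $k^2$ separate intervals. Every choice of optimal centers $X^*(r)$ has at least $(k-1)^2/2$ discontinuities in $1/2<r<1/2+1/k$.

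Proof:
By Property 4, each $r(z_{ij})$ is admissible and no $r(z_{ij}+G/2)$ is. This proves the first claim. Note that all the radii $r(z_{ij})$ lie in $(1/2,\,1/2+1/k)$.

We next show that $g^*(r)<1/2$ whenever $1/2<r<1$. Take a unit vector $e$ at a sufficiently small positive angle to the $x$-axis. Then $-e$ is not a fixed point, and the origin is a nearest fixed point to $\lambda e$ for $0<\lambda<1/2$. Hence $N(\lambda e)=\lambda$ and $F(\lambda e)<1+\lambda$. Taking $\lambda$ slightly above $r-1/2$ gives $g(\lambda e,r)<1/2$.

On the other hand, if $|y|\in P$, then $N(X)\le|x|$ and $F(X)\ge1+|x|$, so $g(X,r)\ge1/2$. Thus an optimal center for $1/2<r<1$ never has $|y|\in P$.

Let $1\le i\le k-1$ and $0\le j\le k-2$, so that $z_{i-1,j+1}=z_{ij}+G$. By Property 4(ii), an optimal center for $r(z_{ij})$ has $|y|$ in the gap belonging to $a=iM$. An optimal center for $r(z_{ij}+G)$ has $|y|$ in the gap belonging to $a=(i-1)M$. An element of $P$ separates these gaps. Therefore $X^*$ is not continuous on $[r(z_{ij}),r(z_{ij}+G)]$. There are $(k-1)^2$ such intervals, and no radius belongs to more than two. $\diamond$

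Together with Property 1, this shows that the maximum number of intervals for at most $n$ points is $\Theta(n^2)$, with or without weights.

The number of intervals does not rely on the points being collinear or cocircular. Raise $\varepsilon$ slightly, so that all the inequalities at the finitely many test radii are strict. They then survive every sufficiently small perturbation of the points.

## 5 Conditional lower bounds

The answers to Questions 2 and 3 are single bits, so Property 5 alone does not bound their running time. We give reductions from two problems.

*Orthogonal Vectors (OV):* given $\varphi_0,\dots,\varphi_{k-1}$ and $\psi_0,\dots,\psi_{k-1}$ in $\{0,1\}^m$, decide whether $\varphi_i\cdot\psi_j=0$ for some $i,j$. By repeating vectors, we may assume that $k\ge256$ is a power of two. The moderate-dimension OV hypothesis [11] states that no algorithm solves OV in time $k^{2-\delta}m^{O(1)}$ for any $\delta>0$.

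*4SUM:* given sets $Z_1,\dots,Z_4$, each of at most $k$ integers in $[0,k^C]$ with $C$ a fixed positive integer, decide whether $Z_1+Z_2$ meets $Z_3+Z_4$. The subquadratic 3SUM algorithm of [2] does not cover this problem, and we know of no $O(k^{2-\delta})$ algorithm for it.

### 5.1 An interval of radii

Problem IU: given unweighted fixed points, a tolerance $\varepsilon$ and radii $r_1\le r_2$, decide whether $g^*(r)\le\varepsilon$ for all $r\in[r_1,r_2]$.

In the next proof the radius encodes a pair of vectors. Bringmann and Nusser [5] use a translation in a similar way for the Hausdorff distance.

**Property 6**
From an OV instance one can construct an instance of Problem IU with $O(km)$ points whose answer is yes exactly when there is no orthogonal pair.

Proof:
Let $M=Gk$, $H=4kM$ and $\Lambda=Gm$. Number the coordinates $0,\dots,m-1$. Write each integer $\ell\in[0,\Lambda)$ as $\ell=G\kappa+\mu$ with $0\le\mu<G$, and set
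$$D_\ell=\{iM+\mu:\ 0\le i<2k,\ \varphi_{i\bmod k}(\kappa)=1\},$$
$$E_\ell=\{j(M+G):\ 0\le j<k,\ \psi_j(\kappa)=1\}.$$
Then $D_\ell\subset[0,2kM)$ and $E_\ell\subset[0,kM)$. We combine these blocks by the standard device of opposite shifts:
$$D=\bigcup_\ell\,(D_\ell+\ell H),\qquad E=\bigcup_\ell\,\big(E_\ell+(\Lambda-\ell)H\big).$$
Both sets are spaced for $L=4k(\Lambda+1)=O(km)$. Take the fixed points $\Sigma(D,E)$, and let $[r_1,r_2]$ be the image under $r$ of
$$W=[\Lambda H+kM,\ \Lambda H+2kM].$$

A sum from blocks with different indices is at least $\Lambda H+4kM$ or less than $\Lambda H-kM$. It therefore lies outside $W$.

Every integer of $W$ except the last has a unique representation
$$z=\Lambda H+qM+Gj+\mu,\qquad k\le q<2k,\quad 0\le j<k,\quad 0\le\mu<G .$$
Sums from blocks with equal indices have the form $\Lambda H+(i+j)M+Gj+\mu$, and $i=q-j$ always lies in $[0,2k)$. Hence $z\in D+E$ exactly when $\varphi_{(q-j)\bmod k}$ and $\psi_j$ have a 1 in a common coordinate. As $q$ and $j$ vary, every pair of vectors occurs.

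If no pair is orthogonal, every real number in $W$ is within distance 1 of $D+E$. All of $[r_1,r_2]$ is then admissible by Property 4(i).

If some pair is orthogonal, then $G$ consecutive integers of $W$ are missing from $D+E$. Their midpoint $z$ is at distance more than 200 from $D+E$. By Property 4(ii), $r(z)$ is not admissible. $\diamond$

### 5.2 A common radius

Problem CU: given a tolerance and several sets of unweighted fixed points, called *parts*, with $n$ points in total, decide whether some radius is admissible for every part.

Suppose that all parts have the form $\Sigma(D,E)$ with the same $L$ and $M$, and that all the integers used are multiples of $G$. A real number is within 200 of at most one multiple of $G$. Property 4 therefore gives:

$(*)$ The parts have a common admissible radius exactly when their sets $D+E$ have a common element.

**Property 7**
From an OV instance one can construct $m+1$ parts of $O(k)$ points each that have a common admissible radius exactly when there is an orthogonal pair.

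Proof:
Let $M=Gk$, $H=2kM$ and $L=3k$, and take $D^0,E^0$ from (6). The first part is $\Sigma(D^0,E^0+H)$. Its sums are the numbers $H+z_{ij}$, all of which lie in $[H,2H)$.

For each coordinate $\kappa$, let
$$D'_\kappa=\{iM:\varphi_i(\kappa)=0\},\qquad E'_\kappa=\{j(M+G):\psi_j(\kappa)=0\},$$
and add the part
$$\Sigma\big(D'_\kappa\cup(D^0+H),\ E'_\kappa\cup(E^0+H)\big).$$
Its sums in $[H,2H)$ are precisely the numbers $H+z_{ij}$ with $\varphi_i(\kappa)=0$ or $\psi_j(\kappa)=0$. The $z_{ij}$ are distinct, so a common sum exists exactly when some pair is orthogonal. Now apply $(*)$. $\diamond$

For two parts we use hashing, in the manner of the reductions from 3SUM to its convolution form by Pătraşcu [15] and by Chan and He [6].

**Property 8**
From a 4SUM instance one can construct at random two parts of $O(k\log^2k)$ points each. If the 4SUM answer is no, they have no common admissible radius. If it is yes, they have one with probability at least $1/2$.

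Proof:
Choose $p$ uniformly among the first $8Ck\lceil\log_2k\rceil$ primes, so that $p=O(k\log^2k)$. Delete from each $Z_i$ all elements that are congruent modulo $p$ to another element of the same set.

Fix a solution $z_1+z_2=z_3+z_4$, if there is one. It survives unless $p$ divides one of at most $4k$ nonzero differences. Each difference has at most $C\log_2k$ prime factors, so the solution survives with probability at least $1/2$.

Let $M$ be the least power of two that is at least $\max\{2^{17},2Gk^C\}$, and let $L=4p$. Define
$$Z_i'=\{2qM+Gz:\ z\text{ remains in }Z_i,\ \ 0\le q<2p,\ \ q\equiv z \pmod p\}.$$
Distinct elements of $Z_i'$ have distinct values of $q$, so these sets are spaced. The two parts are $\Sigma(Z_1',Z_2')$ and $\Sigma(Z_3',Z_4')$.

If $Z_1'+Z_2'$ meets $Z_3'+Z_4'$, reduction modulo $2M$ gives $z_1+z_2=z_3+z_4$. Conversely, for a surviving solution let $q_i=z_i\bmod p$. Then $q_1+q_2$ and $q_3+q_4$ are equal or differ by $p$. In the latter case, add $p$ to one term of the smaller sum. This produces a common element, and $(*)$ completes the proof. $\diamond$

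### 5.3 Running times

**Corollary 1**
Problems IU and CU have sign-test algorithms with running time $O(n^2\log n)$. Let $0<\delta<1$.

(i) If either problem has a sign-test algorithm with running time $O(n^{2-\delta})$, then OV can be solved on a word RAM in time $(km)^{2-\delta}\log^{O(1)}(km)$. The moderate-dimension OV hypothesis is then false.

(ii) If Problem CU with two parts has such an algorithm, then 4SUM has a randomized algorithm with running time $k^{2-\delta}\log^{O(1)}k$.

Proof:
For the upper bound, compute the admissible intervals of each point set by Property 1, and sweep over their sorted endpoints.

For (i) and (ii), use Properties 6, 7 and 8. Each fixed point is specified by its signs and one floating-point number from $P$ or $S$. Each of $\varepsilon,r_1,r_2$ is a sum of at most three signed powers of two, since the endpoints of $W$ are multiples of $M$. These descriptions can be produced in time $km\log^{O(1)}(km)$ for OV, and $k\log^{O(1)}k$ for 4SUM.

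It remains to simulate a sign test. After the positive denominators $1+s^2$ are cleared, the tested value is a sum of a bounded number of floating-point numbers of $O(\log(LM))$ bits. Discard zero terms, and compare the two terms of largest absolute value. If their ratio exceeds the number of terms, the largest determines the sign. Otherwise add the two exactly, which again gives a number of $O(\log(LM))$ bits, and repeat. There are only a bounded number of repetitions, so each test takes polylogarithmic time. $\diamond$

The instances can also be generated on a real RAM, using repeated squaring for the powers of two. Conclusions (i) and (ii) therefore hold for arbitrary real-RAM algorithms as well, with the resulting OV and 4SUM algorithms running on that machine.
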